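# Optimal Partitions for Regional Diagnostics of Extreme Value Regression Models on Arbitrary Covariate Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Regional diagnostics for extreme value regression models divide the covariate domain into bins and examine the residuals in each. How to choose the bins is an open question. Existing guarantees for binned tests have dimension-dependent constants, so they do not show whether binning is efficient on high-dimensional or irregular domains. We consider an independent and identically distributed hold-out sample with known covariate distribution. We assume that the model understates exceedance probabilities by at most a fixed factor, and that its error obeys a constraint on mean-square differences between covariate values. For every covariate space, every such constraint and every depth in the tail, we determine the smallest root-mean-square error that any test can be guaranteed to detect. We then prove that a weighted sum of regional statistics over one randomised partition attains this limit. Both results hold up to constants that are independent of the domain, its dimension, the covariate distribution and the sample size. The general partition comes from a minimax argument and is not explicit. For Hölder errors on doubling metric spaces, a penalised k-means partition is optimal up to a dimension-dependent constant. On the $d$-dimensional cube, errors of fixed size and bounded mean-square gradient can be detected regionally with a sample size polynomial in $d$, whereas regular grids need an exponential one.

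## 1 Introduction

An extreme value regression model describes how the upper tail of a response changes with covariates (Davison & Smith, 1990; Coles, 2001). Such a model can be accurate on average and still misstate the risk in part of the covariate domain. Conditional forms of calibration have therefore received much attention, both in general (Zhao et al., 2021) and for tails (Allen et al., 2025).

Mackay et al. (2026) assess conditional fit by dividing a hold-out sample into bins and comparing the residuals from all bins on a common scale. Their tools can be used on any covariate domain, but they require a partition. The authors leave open both how to choose an optimal partition and what optimality should mean. Behind this lies a more basic question. Binning discards the positions of observations within bins, and the distances between bins. Can a regional diagnostic nevertheless be as sensitive as the best procedure of any kind?

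We judge a test by the size of the tail error that it is guaranteed to detect. Our assumptions are that the covariate distribution is known, that exceedance probabilities are understated by at most a fixed factor, and that the error satisfies a quadratic smoothness constraint. No parametric form is imposed on the true or fitted distribution. We make three contributions:

1. We give a lower bound on the detectable error that holds for all tests (Theorem 3.1).
2. We show that a weighted regional test on one randomised partition attains this bound, up to a factor that does not depend on the covariate space (Theorem 3.2). This is the main result.
3. We give an explicit rule for low-dimensional domains, and show that in high dimension the choice of partition can change the required sample size from exponential to polynomial (Section 4).

The usual analysis of binned tests makes the bins small enough for the error to be nearly constant on each. That can require exponentially many bins. Our bins may retain only a small fraction of the error. The proof shows that, when this happens, there are so few of them that the reduction in noise compensates.

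Section 2 reviews regional diagnostics and related theory. The general results are in Section 3 and the examples in Section 4. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2 Existing approaches

### 2.1 Regional diagnostics

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge2$, be an independent and identically distributed (iid) hold-out sample. The covariate takes values in a measurable space $\mathcal X$ and has distribution $\mu$. For a fitted conditional distribution function $\hat F$, put $Q_i=1-\hat F(Y_i\mid X_i)$. Under the null hypothesis of a correct continuous model, $Q_i$ is uniform on $[0,1]$ and independent of $X_i$.

Given bins $\mathcal B_1,\dots,\mathcal B_B$, Mackay et al. (2026) overlay one residual curve per bin. They also summarise each bin by a goodness-of-fit statistic. One of these is the right-tail Anderson–Darling (ADR) statistic
$$n_b\int_0^1\{\mathbb F_b(t)-t\}^2\,\frac{dt}{t},$$
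where $\mathbb F_b$ is the empirical distribution function of the $n_b$ values of $Q_i$ in bin $b$.

### 2.2 Challenges in choosing a partition

Errors of opposite sign cancel within large bins, while a large number of small bins adds noise. We seek a resolution of this trade-off that:

- (a) competes with all tests, including those that use no bins;
- (b) applies to any covariate domain and distribution;
- (c) has constants independent of the dimension; and
- (d) holds in finite samples, down to levels at which only one exceedance is expected.

### 2.3 Related theory

Chi-squared tests on regular grids attain minimax rates for smooth alternatives in fixed dimension (Ingster & Suslina, 2003; Arias-Castro et al., 2018). Balakrishnan and Wasserman (2019) adapt the cells to a non-uniform null density on $\mathbb R^d$, and D. Lee et al. (2023) treat the calibration of classifiers. These are the closest results on optimal binning. They use Euclidean structure, and their constants depend on the dimension. Delgado and Vainora (2022) and Delgado and Raiola (2026) develop regression checks on data-dependent partitions.

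For ellipsoids and related classes, detection limits are described by eigenvalues or Kolmogorov widths (Ermakov, 1991; Baraud, 2002; Wei & Wainwright, 2020; Neykov, 2023). They are attained by spectral projections or kernel statistics (Balasubramanian et al., 2021). Our lower bound has the same form. What these results leave open is whether bins can replace the eigenfunctions.

Converting eigenfunctions into sets is also the subject of higher-order Cheeger inequalities (J. R. Lee et al., 2014), where the loss grows with the number of sets. Our construction draws on that work, on the use of entrywise powers to suppress small correlations (see Alon, 2009), and on the link between low rank and average correlation used by Barak et al. (2011).

## 3 Optimal regional diagnostics

### 3.1 Outline

We first define the tail error and its smoothness. We then define optimality and state matching lower and upper bounds. Finally, we describe how the bins are formed. Throughout, $\mu$ is known. A test may use all the pairs $(X_i,Q_i)$, together with independent randomisation.

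### 3.2 Tail error and smoothness

Fix a depth $u\in(0,1]$ and let $k=nu$, the number of values $Q_i\le u$ expected under the null hypothesis. We assume $k\ge1$. Let $\psi$ be a measure on $(0,1)$ with $\int t\,\psi(dt)=1$, and put $\kappa=\int\min(t,1-t)^2\,\psi(dt)\in(0,1]$.

Write $\pi(v\mid x)$ for the probability that $Q\le v$, given $X=x$ and the fitted model. The *tail error* at $x$ is the element $f(x)$ of $L^2(\psi)$ given by
$$f(x)(t)=\frac{\pi(ut\mid x)-ut}{u}.$$
We use $|\cdot|$ for the norm of a value in a Hilbert space, and set $\|f\|^2=\int|f(x)|^2\,\mu(dx)$.

Two choices of $\psi$ are of particular interest. With $u=1$ and $\psi(dt)=dt/t$, the quantity $|f(x)|^2$ is the local ADR discrepancy. With $u=2v$ and $\psi=2\delta_{1/2}$, it is half the squared relative error of the exceedance probability at level $v$.

The error may be random, as it depends on the training sample and on any random initialisation. We take it to be jointly measurable, on a standard probability space. Given $\pi$, the hold-out pairs are iid.

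Fix $M\ge2$ and any family $\Gamma$ of $\sigma$-finite measures on $\mathcal X\times\mathcal X$. We call the error *admissible* if
$$\pi(v\mid x)\le Mv\qquad\text{for all }x\text{ and }v\le u,\tag{1}$$
$$\int \mathbb E|f(x)-f(y)|^2\,\gamma(dx,dy)\le1\qquad\text{for all }\gamma\in\Gamma.\tag{2}$$
Condition (1) implies $|f(x)|\le M$. Condition (2) includes the following cases.

- **Metric classes.** If $\Delta$ is a metric, point masses give $\mathbb E|f(x)-f(y)|^2\le\Delta(x,y)^2$. Taking $\Delta=L\,\mathrm{dist}^s$, with $0<s\le1$, gives mean-square Hölder continuity.
- **Energy classes.** Suppose that $\Gamma=\{\gamma_i\}$ and that $\int|h(x)-h(y)|^2d\gamma_i$ increases to a limit $\mathcal E(h)$ for every square-integrable $h$. Then (2) reads $\mathbb E\,\mathcal E(f)\le1$. A single measure gives graph and fractional Sobolev energies. For a conservative $\mu$-symmetric Markov semigroup $p_t$, the measures $\mu(dx)p_t(x,dy)/(2t)$ give its Dirichlet form as $t\downarrow0$ (Fukushima et al., 2011). An example is $\int|\nabla h|^2d\mu$ on a cube or sphere.

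### 3.3 The limit of detection

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection radius* of a level-$\alpha$ test is the infimum $\varepsilon$ of the numbers $e$ such that
$$\Pr(\text{the model passes and }\|f\|>e)\le\beta\quad\text{for every admissible error.}$$
For non-random errors this is the usual minimax separation radius. We call a partition *optimal* if its regional test has, up to a constant, the smallest detection radius among all level-$\alpha$ tests.

From here on, **$c$ and $C$ denote positive constants that depend only on $\alpha,\beta,M$ and $\kappa$.**

A *feature map* is a measurable function $F$ from $\mathcal X$ to a separable Hilbert space such that
$$|F(x)|\le1\ \text{ for all }x,\qquad \int|F(x)-F(y)|^2\,d\gamma\le1\ \text{ for all }\gamma\in\Gamma.$$
For integers $N\ge1$, define
$$w_N=\sup_F\inf_\Pi\|F-\Pi F\|,\qquad R^2=\min_{N\ge1}\Big(w_N^2+\frac{\sqrt N}{k}\Big).$$
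Here $F$ ranges over feature maps, and $\Pi$ over orthogonal projections of the target space with rank at most $N$.

**Theorem 3.1.** *For every $\mathcal X,\mu,\Gamma$ and $u$ with $k\ge1$, every level-$\alpha$ test has detection radius at least $cR$. For an energy class, this remains true when only non-random errors are allowed.*

The proof is in Appendix A.1.

### 3.4 Weighted regional tests

Let $\xi(q)\in L^2(\psi)$ be the function $t\mapsto\mathbf 1(q\le ut)-ut$. For bins $\mathcal B_b$ with weights $\omega_b\ge0$, define
$$T=\frac1{n(n-1)u^2}\sum_b\frac{\omega_b}{\mu(\mathcal B_b)}\sum_{\substack{i\ne i'\\X_i,X_{i'}\in\mathcal B_b}}\langle\xi(Q_i),\xi(Q_{i'})\rangle,\tag{3}$$
omitting bins of probability zero. In the ADR case, the inner sum is $n_b$ times the regional ADR statistic with its diagonal terms removed.

The *weighted regional test* rejects when $T>2|\omega|/(k\sqrt\alpha)$, where $|\omega|^2=\sum_b\omega_b^2$. It has level $\alpha$ by Lemma 1 below. Using the exact null quantile instead can only increase its power.

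If $\mu$ has atoms, replicates at one covariate value may need to enter different bins. In that case we attach an independent uniform label to each observation and partition $\mathcal X\times[0,1]$, with the product measure in (3).

**Theorem 3.2 (Optimality of binning).** *For every $\mathcal X,\mu,\Gamma$ and $u$ with $k\ge1$, and every $N\ge1$, there is a random weighted partition, independent of the data and the error, with at most $CN$ bins, whose regional test has detection radius satisfying*
$$\varepsilon^2\le C\Big(w_N^2+\frac{\sqrt N}{k}\Big).$$
*If $\mu$ has no atoms, it can be taken to be a partition of $\mathcal X$ itself. For the minimising $N$ we have $\varepsilon\le CR$, so this partition is optimal.*

The proof is in Appendix A.4. Two corollaries, proved in Appendix A.5, extend its scope. The first allows several depths and smoothness classes to be examined together.

**Corollary 3.2.1.** *Given a list $(u_\ell,\Gamma_\ell)$, $\ell=1,2,\dots$, with $nu_\ell\ge1$ and limits $R_\ell$, there is one level-$\alpha$ test, built from regional tests, whose detection radius for every entry $\ell$ is at most $CR_\ell\sqrt{\log(\ell+1)}$.*

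The second shows that, for higher orders of smoothness, bins achieve the standard bound for projection on $N$ eigenfunctions.

**Corollary 3.2.2.** *Suppose an energy $\mathcal E$ has an orthonormal eigenbasis in $L^2(\mu)$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and $\lambda_{N+1}>0$. Let $s\ge1$. Consider non-random errors that satisfy (1) and whose coefficients obey $\sum_i\lambda_i^s|f_i|^2\le L^2$. Some randomised weighted regional test with at most $CN$ bins has*
$$\varepsilon^2\le C^sL^2\lambda_{N+1}^{-s}+C\sqrt N/k.$$

### 3.5 Forming the bins

For a finite family $\mathcal P$ of disjoint sets of positive probability, let $P$ be the operator that averages over each set and gives zero elsewhere. Then
$$\|PF\|^2=\sum_{S\in\mathcal P}\frac{\big|\int_SF\,d\mu\big|^2}{\mu(S)}.$$
The main step towards Theorem 3.2 is the following inequality, proved in Appendix A.3.

**Proposition 3.3.** *For every feature map $F$ and $N\ge1$, there are families $\mathcal P_1,\mathcal P_2,\dots$ of disjoint sets such that*
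$$\#\mathcal P_j\le 2^{15}N\,512^{-j}\tag{4}$$
*and*
$$\|F\|^2\le24w_N^2+2\sum_{j\ge1}4^j\|P_jF\|^2.\tag{5}$$

A set in $\mathcal P_j$ consists of covariate values whose errors have a suitably normalised correlation of magnitude at least $2^{-j}$, and of one sign, with the error at a centre. Averaging over the set retains at least a fraction $4^{-j}$ of its squared error. By (4), the number of sets decreases much faster than this fraction does. A minimax argument then removes the dependence on $F$, and the families are interleaved to give one partition.

## 4 Examples

### 4.1 Overview

We consider two contrasting settings. In low dimension, a familiar partition with equal weights is optimal. In high dimension, we compare Theorem 3.2 with regular grids. The proofs are in Appendices A.6 and A.7.

### 4.2 Low-dimensional domains

Consider the metric class on a separable metric space $(\mathcal X,\Delta)$. For a non-empty finite set $Z$ of centres, define the penalised k-means criterion
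$$V(Z)=\int\min\{1,\Delta(x,Z)^2\}\,\mu(dx)+\frac{\sqrt{\#Z}}{k}.$$

**Proposition 4.1.**

*(a) The regional test on the Voronoi partition of $Z$, with unit weights, has $\varepsilon^2\le CV(Z)$.*

*(b) Suppose every ball can be covered by $K$ balls of half the radius. Then every level-$\alpha$ test has $\varepsilon^2\ge c_K\inf_ZV(Z)$, even against non-random errors. The constant $c_K>0$ depends only on $K,\alpha,\beta$ and $\kappa$.*

No regularity of $\mu$ is needed. For a concrete case, let $\mu$ have a compactly supported density $p$ on $\mathbb R^d$, and let $\Delta$ be $L$ times Euclidean distance. Put $I=(\int p^{d/(d+2)})^{(d+2)/d}$.

The best k-means cost with $B$ centres is asymptotic to a dimension-dependent multiple of $L^2IB^{-2/d}$, and the optimal centres have limiting density proportional to $p^{d/(d+2)}$ (Graf & Luschgy, 2000, Theorems 6.2 and 7.5). The truncation in $V$ does not affect this cost asymptotically, since adding a fixed number of centres makes it inactive. For fixed $d,p,L$ and large $k$, minimising $V$ gives
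$$B\asymp(L^2Ik)^{2d/(d+4)},\qquad\varepsilon^2\asymp(L^2I)^{d/(d+4)}k^{-4/(d+4)}.$$
This partition becomes coarser as the assessment moves further into the tail. When $d=4$, the number of bins is proportional to the expected number of exceedances.

### 4.3 High-dimensional domains

Let $\mu$ be uniform on $[0,1]^d$, and take $\alpha=\beta=0.1$. Consider non-random errors satisfying (1) and $\int|\nabla f|^2d\mu\le1$. A *regular grid* divides each axis into equal intervals, whose number may vary between axes and may be one.

**Proposition 4.2.**

*(a) For every integer $t\ge1$, some randomised weighted regional test with at most $C(d+1)^{t-1}$ bins has*
$$\varepsilon^2\le C\Big\{\frac1t+\frac{(d+1)^{(t-1)/2}}k\Big\}.$$

*(b) Choose a regular grid and weights independently of the data, possibly at random. If $n\le2^{d/4-1}$, every level-$\alpha$ test that uses only $T$ and the unlabelled collection of regional samples of $Q$ has $\varepsilon^2\ge\kappa/(2\pi^2)$.*

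Thus any fixed accuracy is attainable with polynomially many bins and exceedances. This cannot be achieved by making all such errors nearly constant within bins. If step functions on $B$ bins approximate every coordinate to within $\sigma$ in $L^2$, the Gaussian bound on differential entropy gives $0\le\log B+\tfrac d2\log(2\pi e\sigma^2)$. For small $\sigma$, this forces $B$ to be exponential in $d$.

## 5 Conclusions

Under (1) and (2), and with a known covariate distribution, restricting attention to weighted regional diagnostics costs only a constant factor in the detectable tail error. The factor is the same on every covariate domain and at every depth with $k\ge1$. This supplies a definition of optimality, and an answer to the partition question of Mackay et al. (2026), within this setting.

There are several limitations. The constants in our proof are large, and the general partition is an existence result whose bins need not be connected. The explicit rule is that of Section 4.2. The results concern the statistic (3), and do not establish optimality for a uniformity test of regional p-values. For non-random Hölder errors, as distinct from mean-square Hölder errors or non-random errors of bounded energy, our optimality constant depends on the dimension. We have not treated dependent hold-out data or the estimation of $\mu$.

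## Appendix A: Proofs

A feature map $F$ has kernel $\Sigma(x,y)=\langle F(x),F(y)\rangle$. The integral operator with this kernel has trace $\|F\|^2\le1$, and has the same non-zero eigenvalues as $\int F\otimes F\,d\mu$. The quantity $\inf_\Pi\|F-\Pi F\|^2$ is attained, and equals the sum of all but the $N$ largest eigenvalues. The set $\mathcal C$ of kernels of feature maps is convex, as is seen by taking direct sums. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

The lower bounds use the following models. For $g:\mathcal X\to[-1,1]$, let $Q$ given $X=x$ have density
$$1+g(x)\ \text{on }(0,u/2],\qquad1-g(x)\ \text{on }(u/2,u],\qquad1\ \text{on }(u,1].\tag{6}$$
Then (1) holds, $f(x)(t)=g(x)\min(t,1-t)$, and $\|f\|^2=\kappa\|g\|^2$.

### A.1 Proof of Theorem 3.1

Define
$$r^2=\sup\{\operatorname{tr}\Sigma:\Sigma\in\mathcal C,\ \|\Sigma\|_{HS}\le1/k\}.$$
The constant kernel $1/k$ shows that $r^2\ge1/k$.

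*Step 1: $R^2\le2r^2$.* Put $\tau=1/(k^2r^2)$, and let $\Sigma\in\mathcal C$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Applying a linear contraction to its feature map gives $\Sigma'\in\mathcal C$ with eigenvalues $\min(\sigma_i,\tau)$. Let $v=\operatorname{tr}\Sigma'$, so that $\|\Sigma'\|_{HS}^2\le\tau v$.

If $v>r^2$, then $(r/\sqrt v)\Sigma'$ belongs to $\mathcal C$, has Hilbert–Schmidt norm at most $1/k$, and has trace $r\sqrt v>r^2$. This is impossible, so $\sum_i\min(\sigma_i,\tau)\le r^2$.

Hence at most $N=\lfloor k^2r^4\rfloor\ge1$ eigenvalues exceed $\tau$, and $\sum_{i>N}\sigma_i\le r^2$. Thus $w_N^2\le r^2$ and $\sqrt N/k\le r^2$.

*Step 2: an admissible error.* Choose a feature map $F$ with $\|F\|^2\ge r^2/2$ and $\|\Sigma\|_{HS}\le1/k$. Write $a=|F|$ and fix $\delta\in(0,1/2]$. Let $G(x)=\delta\sum_iF_i(x)\zeta_i$, where the $F_i$ are coordinates of $F$ and the $\zeta_i$ are iid standard normal. Set $G(x)=0$ where the series diverges. Use model (6) with
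$$g(x)=2\Phi\{G(x)/s(x)\}-1,\qquad s(x)=\{1-\delta^2a(x)^2\}^{1/2},$$
where $\Phi$ is the standard normal distribution function.

The function $2\Phi-1$ is 1-Lipschitz. The map $z\mapsto z/\sqrt{1-|z|^2}$ is 2-Lipschitz on the ball of radius $1/2$. Therefore
$$\mathbb E|f(x)-f(y)|^2\le4\delta^2|F(x)-F(y)|^2,\tag{7}$$
and the error is admissible.

For each $x$, $\Pr\{|G(x)|<\delta^2a(x)\}\le\delta$. By Markov's inequality, with probability at least $1-2\delta$, the set $\{|G|\ge\delta^2a\}$ carries at least half the measure $a^2d\mu$. On this set, $|g|\ge\delta^2a/2$. Consequently,
$$\Pr(\|f\|^2\ge\kappa\delta^4r^2/16)\ge1-2\delta.$$

*Step 3: indistinguishability.* The data can be generated as follows. Draw the $X_i$, and mark each index independently with probability $u$. For an unmarked index, draw $Q_i$ uniformly on $(u,1]$. For a marked index, put $W_i=G(X_i)+s(X_i)\zeta_i'$, with new standard normal variables $\zeta_i'$. Draw $Q_i$ uniformly on $(0,u/2]$ if $W_i>0$, and on $(u/2,u]$ otherwise. Replacing the $W_i$ by iid standard normal variables gives the null distribution.

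Given the covariates and marks, $W$ is centred normal with covariance $\mathrm{Id}+D$. The matrix $D$ has zero diagonal and off-diagonal entries $\delta^2\Sigma(X_i,X_{i'})$. Its eigenvalues are at least $-1/4$, because $s^2\ge3/4$. Since $z-\log(1+z)\le z^2$ for $z\ge-1/4$, the Kullback–Leibler divergence from the standard normal distribution is at most $\|D\|_{HS}^2/2$.

The expectation of this bound is at most $\delta^4k^2\|\Sigma\|_{HS}^2/2\le\delta^4/2$. By data processing and Pinsker's inequality, the distribution of the data is within $\delta^2/2$ of the null in total variation. Every level-$\alpha$ test therefore has
$$\Pr(\text{pass and }\|f\|^2\ge\kappa\delta^4r^2/16)\ge1-\alpha-2\delta-\delta^2/2.$$
This exceeds $\beta$ for small enough $\delta$, depending only on $\alpha$ and $\beta$. Step 1 gives the first assertion.

For an energy class, (7) and monotone convergence give $\mathbb E\,\mathcal E(f)\le4\delta^2$. Requiring also $\mathcal E(f)\le1$ reduces the last probability by at most $4\delta^2$. For small $\delta$, some realisation of $f$ is thus admissible, has $\|f\|\ge cR$, and passes with probability greater than $\beta$. ∎

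### A.2 A preliminary result on regional tests

For a weighted partition, let $A$ be the positive operator with kernel
$$A(x,y)=\sum_b\omega_b\,\mathbf 1_{\mathcal B_b}(x)\mathbf 1_{\mathcal B_b}(y)/\mu(\mathcal B_b).$$
Then $\|A\|_{HS}=|\omega|$.

**Lemma 1.** *The weighted regional test has level $\alpha$. For a fixed error satisfying (1), it passes the model with probability at most $\beta/2$ whenever $\langle f,Af\rangle>C|\omega|/k$. These statements need only $n\ge2$.*

*Proof.* The statistic $T$ is a U-statistic with kernel $u^{-2}A(x,x')\langle\xi(q),\xi(q')\rangle$. We have
$$\mathbb E\{\xi(Q)\mid X=x\}=uf(x),\qquad\mathbb E\{|\xi(Q)|^2\mid X=x\}\le(M+1)u.$$
Put $m=\langle f,Af\rangle$ and $v=|\omega|/k$. Then $\mathbb ET=m$, and the variance formula for U-statistics gives
$$\operatorname{Var}T\le\frac{4(M+1)}k\|Af\|^2+4(M+1)^2v^2\le4(M+1)mv+4(M+1)^2v^2.$$
The second inequality uses $\|Af\|^2\le\|A\|_{HS}\langle f,Af\rangle$.

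Under the null hypothesis, $m=0$ and $\mathbb E|\xi(Q)|^2\le u$, so $\operatorname{Var}T\le4v^2$. Chebyshev's inequality gives the level. If $m>Cv$ with $C$ large, the critical value is below $m/2$, and $\Pr(T\le m/2)\le4\operatorname{Var}(T)/m^2\le\beta/2$. ∎

### A.3 Proof of Proposition 3.3

Write $a=|F|$, $d\nu=a^2d\mu$ and $v=\nu(\mathcal X)=\|F\|^2$. We may assume $v>24w_N^2$, since otherwise empty families suffice.

*Step 1: a second feature map.* On $\{a>0\}$, define
$$\theta(x,y)=\frac{2\langle F(x),F(y)\rangle}{a(x)^2+a(y)^2}.$$
Then $\theta(x,y)=\langle e(x),e(y)\rangle$ for unit vectors $e(x)$. Indeed, take $e(x)=\sqrt2\,F(x)\otimes h_x$, where $h_x(t)=\exp\{-ta(x)^2\}$ is an element of $L^2(0,\infty)$.

Let $G(x)=a(x)e(x)^{\otimes5}$, with $G(x)=0$ when $a(x)=0$. Abbreviate $a(x),a(y)$ to $a,a'$. Since $1-\theta^5\le5(1-\theta)$ on $[-1,1]$,
$$\begin{aligned}|G(x)-G(y)|^2&=(a-a')^2+2aa'(1-\theta^5)\\&\le(a-a')^2+5(a^2+a'^2)(1-\theta)\\&\le6|F(x)-F(y)|^2.\end{aligned}$$
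The final bound also holds if $aa'=0$. Thus $G/\sqrt6$ is a feature map, and there is a projection $\Pi$ of rank at most $N$ with
$$\|G-\Pi G\|^2\le6w_N^2<v/4.\tag{8}$$

*Step 2: selecting sets.* Put $s=v/(2^{15}N)$, and start with $U=\{a>0\}$. Suppose there are $j\ge1$, a centre $z$ with $a(z)>0$, and a sign such that
$$S=\{y\in U:\pm\theta(z,y)\ge2^{-j}\}\quad\text{has}\quad\nu(S)\ge512^js.$$
Add $S$ to $\mathcal P_j$, remove it from $U$, and repeat. The selected sets are disjoint and $\nu(\mathcal X)=v$. Hence the procedure stops, and (4) holds.

For a selected set $S\in\mathcal P_j$ with centre $z$,
$$\Big|\Big\langle F(z),\int_SF\,d\mu\Big\rangle\Big|\ge2^{-j}\,\frac{a(z)^2\mu(S)+\nu(S)}2\ge2^{-j}a(z)\sqrt{\mu(S)\nu(S)}.$$
By the Cauchy–Schwarz inequality,
$$\frac{|\int_SF\,d\mu|^2}{\mu(S)}\ge4^{-j}\nu(S).\tag{9}$$

*Step 3: the remainder.* Let $U$ now be the final remaining set. For every $z\in U$, the stopping rule gives
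$$\begin{aligned}\int_U\theta(z,y)^{10}\,\nu(dy)&\le\sum_{j\ge1}2^{-10(j-1)}\,\nu\{y\in U:|\theta(z,y)|\ge2^{-j}\}\\&\le\sum_{j\ge1}2^{-10(j-1)}\cdot2\cdot512^js=2^{11}s.\end{aligned}$$
The operator $D=\int_UG\otimes G\,d\mu$ therefore satisfies
$$\|D\|_{HS}^2=\int_U\int_U\theta^{10}\,d\nu\,d\nu\le2^{11}sv=\frac{v^2}{16N}.$$
It follows that $\operatorname{tr}(\Pi D)\le\sqrt N\,\|D\|_{HS}\le v/4$. Together with (8), this gives
$$\nu(U)=\int_U|G|^2d\mu\le\operatorname{tr}(\Pi D)+\|G-\Pi G\|^2\le v/2.$$
The selected sets thus have total $\nu$-measure at least $v/2$. Summing (9) yields $\sum_j4^j\|P_jF\|^2\ge v/2$, which proves (5). ∎

### A.4 Proof of Theorem 3.2

Write $R_N^2=w_N^2+\sqrt N/k$.

*Step 1: removing the dependence on $F$.* Consider all operators $H=\sum_j4^jP_j$, where each $\mathcal P_j$ is a disjoint family satisfying (4). They form a bounded set in Hilbert–Schmidt norm. Their closed convex hull $\mathcal H$ is therefore weakly compact.

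We use the following case of the minimax theorem of Fan (1953). If a function on a product of two convex sets is affine in each argument, the first set is compact Hausdorff, and the function is continuous in its first argument, then $\min\sup=\sup\min$.

Apply this to $\operatorname{tr}\Sigma-2\operatorname{tr}(H\Sigma)$ on $\mathcal H\times\mathcal C$. By Proposition 3.3, the common value is at most $24w_N^2$. Since $\|\Sigma\|_{HS}\le1$ on $\mathcal C$, we can approximate a minimiser in norm by a finite convex combination $\bar H$ such that
$$\|F\|^2-2\langle F,\bar HF\rangle\le24R_N^2\quad\text{for every feature map }F.\tag{10}$$
Thus $\bar H=\sum_j4^j\,\mathbb EP_j$, for random families $\mathcal P_j$ that take finitely many values. Only finitely many levels $j$ occur, by (4).

Let $f$ be admissible and let $E$ be an event determined by $f$. Then $x\mapsto\mathbf 1_Ef(x)/M$ is a feature map into the Hilbert space of square-integrable $L^2(\psi)$-valued random variables. Taking $E=\{\|f\|^2>2\langle f,\bar Hf\rangle\}$ in (10) gives
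$$\mathbb E\big(\|f\|^2-2\langle f,\bar Hf\rangle\big)_+\le24M^2R_N^2.$$
By Markov's inequality, for $C\ge192M^2/\beta$,
$$\Pr\big(\|f\|^2>CR_N^2\text{ and }\langle f,\bar Hf\rangle<\|f\|^2/4\big)\le\beta/4.\tag{11}$$

*Step 2: forming one partition.* Let $m=\lceil128/\beta\rceil$. For each level $j$ and each $l=1,\dots,4^jm$, draw an independent copy $\mathcal P_{jl}$ of $\mathcal P_j$. Choose disjoint intervals $I_{jl}\subset[0,1]$ of length $8^{-j}/m$. This is possible because $\sum_j2^{-j}\le1$.

The bins are the sets $S\times I_{jl}$ with $S\in\mathcal P_{jl}$, and each receives weight $8^j$. The rest of $\mathcal X\times[0,1]$ is one bin of weight zero. By (4),
$$|\omega|^2\le\sum_j64^j\cdot4^jm\cdot2^{15}N\,512^{-j}\le2^{15}mN.\tag{12}$$
In particular, there are at most $CN$ bins.

For fixed $f\ne0$,
$$\langle f,Af\rangle=\frac1m\sum_{j,l}\|P_{jl}f\|^2.$$
This is a sum of independent terms in $[0,\|f\|^2/m]$, with total mean $\langle f,\bar Hf\rangle$. Its variance is at most $\langle f,\bar Hf\rangle\|f\|^2/m$. If $\langle f,\bar Hf\rangle\ge\|f\|^2/4$, Chebyshev's inequality gives
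$$\Pr\big(\langle f,Af\rangle<\|f\|^2/8\ \big|\ f\big)\le16/m\le\beta/8.\tag{13}$$

*Step 3: removing the labels.* Suppose $\mu$ has no atoms. Divide $\mathcal X$ into finitely many sets $O$ of probability at most $\eta$, and give each set an independent uniform label. Let $W(x)$ be the label of the set containing $x$. Replace each bin $S\times I$ by $S\cap\{W\in I\}$. The new bins are disjoint subsets of $\mathcal X$, and (12) still holds.

For any $h$ with $\|h\|=1$, the integral of $h$ over the new bin has mean $|I|\int_Sh\,d\mu$. Its variance is at most
$$\sum_O\Big|\int_{O\cap S}h\,d\mu\Big|^2\le\eta.$$
Apply this to $h=1$ and $h=f/\|f\|$. There are only finitely many possible pairs $(S,I)$, each with $|I|\mu(S)>0$. Hence the change in $\langle f,Af\rangle/\|f\|^2$ tends to zero in probability as $\eta\to0$, uniformly in $f$. Choose $\eta$ so that the change exceeds $1/16$ with probability at most $\beta/8$.

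*Step 4: conclusion.* With or without Step 3, (11) and (13) give
$$\Pr\big(\|f\|^2>CR_N^2\text{ and }\langle f,Af\rangle<\|f\|^2/16\big)\le\beta/2.\tag{14}$$
By (12), $|\omega|/k$ is at most a constant multiple of $R_N^2$. After enlarging $C$, Lemma 1 applies whenever $\|f\|^2>CR_N^2$ and the event in (14) does not occur. The probability of passing with $\|f\|^2>CR_N^2$ is therefore at most $\beta$. ∎

### A.5 Proofs of the corollaries

*Corollary 3.2.1.* For entry $\ell$, draw the partition of Theorem 3.2 with the minimising $N$. Put $h=\lceil8\log\max(2\ell^2/\alpha,\,2/\beta)\rceil$, so that $h\le C\log(\ell+1)$.

If $n<2h$, then $R_\ell^2\ge1/(2h)$. The claimed radius then exceeds $M\ge\|f\|$, and this entry can be omitted.

Otherwise, form $h$ disjoint blocks of $\lfloor n/h\rfloor$ observations. Apply the regional test at level $1/4$ to each block, and reject if at least half of the blocks reject. By Hoeffding's inequality, the null rejection probability is at most $e^{-h/8}\le\alpha/(2\ell^2)$. Rejecting when any entry rejects thus has level $\alpha$.

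Suppose $\|f\|^2>ChR_\ell^2$ and $\langle f,Af\rangle\ge\|f\|^2/16$. Lemma 1, with both error probabilities set to $1/4$, shows that each block rejects with probability at least $3/4$. The model then passes with probability at most $e^{-h/8}\le\beta/2$. Now use (14). ∎

*Corollary 3.2.2.* Projecting a feature map on the first $N$ eigenfunctions gives a map with values in a space of dimension at most $N$. Hence
$$w_N^2\le b/\lambda_{N+1}\quad\text{for the class }\mathcal E\le b.\tag{15}$$

Let $e^2$ be the bound in the corollary. Construct the partition for the class with $b=\lambda_{N+1}e^2/C$, so that $R_N^2\le2e^2/C$. If $\|f\|>e$, Jensen's inequality gives
$$\mathcal E(f)/\|f\|^2\le(L^2/\|f\|^2)^{1/s}\le\lambda_{N+1}/C.$$
Thus $ef/(M\|f\|)$ is a feature map. For $C\ge96M^2$, (10) yields $\langle f,\bar Hf\rangle\ge\|f\|^2/4$. Steps 2–4 of Appendix A.4 complete the proof. ∎

### A.6 Proof of Proposition 4.1

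*(a)* Let $z(x)$ be the centre assigned to $x$, and let $P$ average over the Voronoi cells. Then
$$\mathbb E\|f-Pf\|^2\le\int\mathbb E|f(x)-f(z(x))|^2d\mu\le4M^2V(Z).$$
With probability at least $1-\beta/2$, we have $\|Pf\|^2\ge\|f\|^2-8M^2V(Z)/\beta$. Apply Lemma 1 with $A=P$ and $|\omega|\le\sqrt{\#Z}$.

*(b)* Write $\mathbb B(x,t)$ for the open ball. For $0<\tau\le1$, define
$$\rho(x)=\sup\{t\in(0,1]:t^2\mu(\mathbb B(x,t))\le\tau\},\qquad E=\int\rho^2\,d\mu.$$
Inclusion of balls shows that $\rho$ is 1-Lipschitz. Also $\rho\ge\sqrt\tau$ and $\rho(x)^2\mu(\mathbb B(x,\rho(x)))\le\tau$. If $\rho(x)<1$, the reverse of the last inequality holds for the closed ball.

Multiplying $\tau$ by $\lambda\ge1$ multiplies $\rho$ by a factor between $1$ and $\sqrt\lambda$. Thus $E$ is continuous in $\tau$, and we can choose $\tau$ with $k^2\tau E=1$.

*Step 1: $\inf_ZV(Z)\le18E$.* We use a selection rule like that of Mettu and Plaxton (2003). Start with $Z$ empty. Call $x$ eligible if $\rho(x)<1$ and $\Delta(x,Z)>4\rho(x)$. Repeatedly add an eligible point whose radius $\rho$ is at most twice the infimum over eligible points.

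If $z$ is chosen before $z'$, then $\rho(z)\le2\rho(z')$ and $\Delta(z,z')>4\rho(z')$. The closed balls of radius $\rho(z)$ about the centres are therefore disjoint. Each has probability at least $\tau$, so the process stops.

Let $y$ lie in the closed ball about a newly chosen $z$. Its distance from the earlier centres exceeds $3\rho(z)$. So either $4\rho(y)>3\rho(z)$, or $\rho(y)=1$, or $y$ was eligible. In each case, $\rho(y)\ge\rho(z)/2$. Summing over the balls gives $\#Z\le4E/\tau$. If $Z$ is empty, add any one centre, which preserves this bound.

At termination, $\min\{1,\Delta(x,Z)^2\}\le16\rho(x)^2$. Hence $V(Z)\le16E+2\sqrt{E/\tau}/k=18E$.

*Step 2: disjoint perturbations.* Take a maximal family of disjoint balls $\mathbb B(z_i,\rho_i/20)$, where $\rho_i=\rho(z_i)$. By maximality and the Lipschitz property, the balls $\mathbb B(z_i,\rho_i/8)$ cover $\mathcal X$. The functions $\phi_i=\{\rho_i/4-\Delta(\cdot,z_i)\}_+$ consequently satisfy
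$$\|\phi_i\|^2\le\tau,\qquad\phi_i\le\rho,\qquad\sum_i\phi_i^2\ge\rho^2/81.$$

If $\{\phi_i>0\}$ meets $\{\phi_j>0\}$, then $\rho_j/\rho_i\in[3/5,5/3]$ and $\Delta(z_i,z_j)<\rho_i$. For fixed $i$, these centres $z_j$ are at least $3\rho_i/100$ apart. Their number is therefore bounded in terms of $K$.

We can thus colour the functions, with a number of colours depending only on $K$, so that those of one colour are positive on disjoint sets. Some finite family $J$ of one colour satisfies
$$c_KE\le\sum_{i\in J}\|\phi_i\|^2\le E.$$

*Step 3: the lower bound.* Use (6) with $g=\delta\sum_{i\in J}\pm\phi_i$, where the signs are independent and uniform and $\delta\le1/2$. Every such $g$ is $2\delta$-Lipschitz, so each gives an admissible non-random error with $\|f\|^2\ge\kappa\delta^2c_KE$.

Let $g'$ be an independent copy of $g$. Under the null hypothesis, the likelihood ratio of the mixture has second moment
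$$\mathbb E(1+u\langle g,g'\rangle)^n\le\prod_{i\in J}\cosh(k\delta^2\|\phi_i\|^2)\le\exp(k^2\delta^4\tau E/2)=e^{\delta^4/2}.$$
For small $\delta$, the total variation distance from the null is below $1-\alpha-\beta$. Some choice of signs then passes with probability greater than $\beta$. Step 1 completes the proof. ∎

### A.7 Proof of Proposition 4.2

*(a)* The Neumann eigenvalues of the cube are $\pi^2|j|^2$, for $j\in\{0,1,\dots\}^d$. Let $N$ be the number of indices with $|j|^2<t$. Each has $\sum_ij_i\le t-1$, so $N\le(d+1)^{t-1}$. By (15), $w_N^2\le1/(\pi^2t)$. Apply Theorem 3.2.

*(b)* Use (6) with $g(x)=\cos(\pi x_J)/\pi$, where $J$ is uniform on $\{1,\dots,d\}$. Each value of $J$ gives an admissible error with $\|f\|^2=\kappa/(2\pi^2)$. Condition on the grid and weights, and let $p$ be the conditional probability of passing under the null hypothesis.

Suppose fewer than $d/2$ axes are divided. With probability at least $1/2$, axis $J$ is undivided. The bin labels and the $Q_i$ then have exactly their null joint distribution. So the model passes with probability at least $p/2$.

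Otherwise there are at least $2^{d/2}$ equiprobable bins. Under either hypothesis, the probability that some bin contains two observations is at most $1/8$. When no bin does, $T=0$ and the regional samples reveal only the unordered $Q_i$. These are iid uniform under both hypotheses, since $\int g\,d\mu=0$. So the model passes with probability at least $p-1/4$.

Averaging over grids and weights, the passing probability is at least $0.9/2-1/4>0.1$. The same is therefore true for some fixed $J$. ∎
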